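# Where an Infinitely Deep Robust Matrix Completion Network Stops: Noise Adaptivity, Exact Risk, and a Sharp Recovery Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learned Robust Matrix Completion (LRMC) reaches unlimited depth through a recurrent tail whose soft thresholds decay geometrically. On noisy data, the thresholds eventually fall below the noise and every entry is declared an outlier. This paper determines what the network then converges to. For fixed rank and $n^{1+\epsilon}$ observed entries, a single schedule freezes at the statistically optimal rate. It needs no noise level, stopping rule or moment condition, and it tolerates a constant fraction of adversarial outliers. We find the influence function and the exact asymptotic risk of the limit. Under Gaussian noise, the risk is within a factor $\pi/2$ of an oracle's. We also show that step size $\eta$ and decay factor $\phi$ correct symmetric random outliers exactly up to the sharp density $1-(1-\phi)/\eta$, and we find the power law of the error beyond that density.

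## I. Introduction

Robust matrix completion estimates a rank-$r$ matrix $X_\star\in\mathbb R^{n\times n}$ from incomplete and corrupted data
$$\Pi_\Omega Y=\Pi_\Omega(X_\star+N+S_\star).$$
Here $\Pi_\Omega$ keeps the entries in a random set $\Omega$, $N$ is random noise, and $S_\star$ holds sparse outliers. Cai, Kundu, Liu and Yin [1], extending [2], unfold soft-thresholding and scaled gradient descent [3] into a trainable network, LRMC. It has a feedforward head and a recurrent tail. The tail multiplies the threshold by some $\phi<1$ at each layer, so it can run indefinitely.

The theory in [1] covers complete noiseless data and thresholds computed from $X_\star$. Two of its experiments go much further. A network trained without noise produces an output SNR that follows the input SNR [1, Fig. 5]. Recovery also persists when 60% of the entries are outliers [1, Table II].

Geometric thresholds are summable, so the tail can travel only a finite distance. It must stop somewhere, and nothing requires that point to minimize a loss. This paper asks: *which estimator is the infinitely deep network?*

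### A. Related work and main contributions

Geometrically decaying thresholds go back at least to AltProj [4]. They were analyzed without noise in [5] for scaled gradient descent on complete data, and in [6] for an SVD-based method on partial data.

With noise, Chen et al. [7] obtain optimal rates for a convex program. They assume sub-Gaussian noise and random outliers, and their penalties depend on the noise level. Wang and Fan [8] treat finite-variance noise by gradient descent with a large fixed Huber threshold, without adversarial outliers. The tuning-free method of [9] concerns light-tailed noise.

The closest work is by Shen and Xia [10]. They obtain optimal rates under heavy tails and contamination, using moment and density conditions, a two-phase step schedule, and sample splitting for missing entries. Convex methods are known to withstand a majority of symmetric outliers [11], [12], [13]. Linear expansions of iterated Huber-type steps are classical in fixed dimension [14], [15], [16], and we borrow that viewpoint.

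To our knowledge, none of these works describes an iteration whose threshold passes through the noise and continues to zero. Our contributions are threefold.

1. **Adaptivity.** Under partial observation, the error of the limit is at most a constant times the optimal rate, with a *quantile* of the noise as its scale (Theorem 1). One schedule serves all noise scales up to a constant. No moments, density or sample splitting are needed.
2. **Exact risk.** To first order, the limit is an M-estimator whose influence function is an explicit infinite mixture of Huber functions (Theorem 2). Under Gaussian noise it loses at most 1.96 dB to an oracle (Corollary 1).
3. **A sharp threshold.** We locate the outlier density at which exact recovery ends and determine the error beyond it up to logarithms (Theorem 3).

The results have a restricted regime. Rank, incoherence and condition number are fixed, and the noise is symmetric. We need $n^{1+\epsilon}$ samples, whereas [6]–[8] need $n\,\mathrm{polylog}(n)$.

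### B. Notation

We write $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_\infty$ and $\|\cdot\|_{2,\infty}$ for the spectral, Frobenius, entrywise and largest-row norms, and $\circ$ for the entrywise product. Let $X_\star=U\Sigma V^\top$ be the compact SVD, and let $P_A$ project onto the column space of $A$. Define
$$\mathcal M Z=P_UZ+ZP_V,\qquad \mathcal P_0Z=P_UZP_V,\qquad \mathcal P_T=\mathcal M-\mathcal P_0 .$$
Then $\mathcal P_T$ projects onto the tangent space $T$ at $X_\star$, and $\mathcal M$ has eigenvalues 1 and 2 on $T$. For sampling rate $p$, put $\mathcal R=p^{-1}\Pi_\Omega$, $d=np$ and $\lambda=\sqrt{\log n/d}$.

The constants in $C,c,O(\cdot),\lesssim,\asymp$ depend only on parameters declared fixed, and $n$ is sufficiently large.

## II. The Infinite-Depth Network

Let $\mathcal S_\zeta$ be soft-thresholding. Then $\psi_\zeta(x)=x-\mathcal S_\zeta(x)$ clips $x$ to $[-\zeta,\zeta]$. Both maps act entrywise.

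LRMC starts from the best rank-$r$ approximation $X_0$ of $\mathcal R\psi_{\zeta_0}(Y)$. Given $X_{k-1}=LR^\top$, layer $k$ estimates the outliers by $S_k=\mathcal S_{\zeta_k}(\Pi_\Omega(Y-X_{k-1}))$. This leaves the residual $G=\mathcal R\psi_{\zeta_k}(Y-X_{k-1})$, and the factors become
$$L+\eta\, GR(R^\top R)^{-1}\qquad\text{and}\qquad R+\eta\, G^\top L(L^\top L)^{-1}.\tag{1}$$
Their product does not depend on the chosen factorization:
$$X_k=X_{k-1}+\eta(GP_R+P_LG)+\eta^2GX_{k-1}^\dagger G.\tag{2}$$

We study a head of $K$ layers with constant threshold, followed by the geometric tail:
$$\zeta_k=\zeta_0\,\phi^{\max\{k-K,0\}},\qquad 0<\eta\le\tfrac23,\qquad 1-\eta<\phi<1.\tag{3}$$
In [1], the tail also multiplies the step size by a factor $\beta<1$. We keep the step constant and return to $\beta<1$ in Remark 2.

## III. Theoretical Results

Fix $r,\mu,\kappa,\epsilon,\zeta_0,\eta,\phi$ and a number $\theta$ with $(1-\phi)/\eta<\theta<1$. The algorithm does not use $\theta$.

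**Assumption 1 (Sampling).** Entries are observed independently with probability $p$, and $d\ge n^\epsilon$.

**Assumption 2 (Low-rank component).** $X_\star$ has rank $r$ and condition number at most $\kappa$, and $\|U\|_{2,\infty},\|V\|_{2,\infty}\le\sqrt{\mu r/n}$. Units are chosen so that $\sigma_r(X_\star)=n$. Thus $1\le\|X_\star\|_\infty\le\mu r\kappa$.

**Assumption 3 (Noise).** The entries of $N$ are independent copies of a symmetric variable $N_0$, and are independent of $\Omega$. The law of $N_0$ may depend on $n$.

**Assumption 4 (Outliers).** $\Pi_\Omega S_\star$ has at most $\alpha d$ nonzero entries in each row and column. It may depend arbitrarily on $X_\star$, $\Omega$ and $N$.

Define
$$h(t)=\mathbb P(|N_0|\le t),\qquad h_k=h(\zeta_k),\qquad Q=\min\{t\ge0:h(t)\ge\theta\}.$$

**Theorem 1 (Adaptive recovery).** *There are constants $c_0,C_0>0$ with the following property. Suppose that Assumptions 1–4 hold and*
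$$K\ge C_0\log n,\quad Q\le\frac{\zeta_0}2,\quad \alpha\le c_0,\quad \tau:=\mathbb P\big(\big||N_0|-\zeta_0\big|\le4\|X_\star\|_\infty\big)\le c_0.\tag{4}$$
*With probability at least $1-n^{-2}$, the limit $X_\infty=\lim X_k$ exists, and for $K\le k\le\infty$,*
$$\frac1n\|X_k-X_\star\|_F\lesssim\Big(\frac1{\sqrt{np}}+\alpha\Big)(Q+\zeta_k).$$
*If $\mathbb P(N_0=0)\ge\theta$, then $X_\infty=X_\star$, and $\operatorname{supp}(S_k)\subseteq\operatorname{supp}(N+S_\star)$ for all $k>K$.*

**Remark 1.** The condition on $\tau$ concerns only a window around the first threshold. Arbitrarily large noise values are allowed. For Gaussian noise of variance $\sigma^2$, the limit has error $O(\sigma(1/\sqrt{np}+\alpha))$, and both terms have the optimal order; see [8], [10].

**Theorem 2 (Exact risk).** *In the setting of Theorem 1, let $S_\star=0$, and let $|N_0|$ have a density bounded by $b_0/Q$ for a fixed $b_0$. Define*
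$$\Psi=\eta\sum_{k\ge1}\Big(\prod_{j>k}(1-\eta h_j)\Big)\psi_{\zeta_k}.\tag{5}$$
*Then $\mathbb E\Psi(N_0)^2\asymp Q^2$, and*
$$\frac1n\big\|X_\infty-X_\star-\mathcal P_T\mathcal R\Psi(N)\big\|_F=o_P\Big(\frac Q{\sqrt{np}}\Big),$$
$$\frac1{n^2}\|X_\infty-X_\star\|_F^2=(1+o_P(1))\,\frac{2r}{np}\,\mathbb E\Psi(N_0)^2 .$$

The density condition holds for every scale family with a bounded density, including Cauchy noise. The scale may tend to zero at any speed.

**Theorem 3 (Sharp threshold).** *In the setting of Theorem 1, let $S_\star=0$ and fix the law of $N_0$. Suppose that $N_0=0$ with probability $q\in(0,1)$, and that it otherwise has a bounded density. The following hold with probability tending to one.*

1. *If $q>(1-\phi)/\eta$ and (4) holds with $\theta=q$, then $X_\infty=X_\star$.*
2. *If $q<(1-\phi)/\eta$, put $\gamma=\log(1-\eta q)/\log\phi\in(0,1)$. Then*
$$\Big(\frac{\log n}{np}\Big)^{\frac1{2(1-\gamma)}}\lesssim\|X_\infty-X_\star\|_\infty\lesssim(\log n)^C\Big(\frac{\log n}{np}\Big)^{\frac1{2(1-\gamma)}}.$$

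The proofs are in Section V. The mechanism is a race between two rates. Layer $k$ contracts the error by about $1-\eta h_k$, while the threshold contracts by $\phi$. The error tracks the threshold until $h_k$ falls below $(1-\phi)/\eta$, and then the network starts to freeze. Thus the decay factor selects a quantile of the noise without estimating it.

**Technical innovation.** The argument needs entrywise control over infinitely many layers, against an adversary who sees the sample. We obtain it deterministically on one event. The error in a row is driven by the average error of its neighbors in the sampling graph. After boundedly many such averages, the Frobenius error controls the result. Lemma 5 turns this observation into a Lyapunov function.

## IV. Consequences for Parameter Learning

Under Gaussian noise, the oracle risk per entry is asymptotically $2r\sigma^2/(np)$ [17]. A schedule that ignores the noise is already close to it.

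**Corollary 1.** *Let Assumptions 1–3 hold with $S_\star=0$, $K\ge C_0\log n$ and $\zeta_0\ge5\|X_\star\|_\infty$. There is a constant $\sigma_0>0$ such that, for Gaussian noise of any standard deviation $\sigma=\sigma_n\in(0,\sigma_0]$,*
$$1-o_P(1)\le\frac{\|X_\infty-X_\star\|_F^2/n^2}{2r\sigma^2/(np)}\le\frac\pi2+o_P(1).$$

The gap to the oracle that retraining or early stopping could close is therefore at most $10\log_{10}(\pi/2)\approx1.96$ dB.

Theorem 3 shows what training selects when it picks $\phi$. At $\eta=2/3$, the critical outlier density is 55% for $\phi=0.7$ and 85% for $\phi=0.9$. Beyond the critical density, the error exponent decreases continuously from $\infty$ to $1/2$.

**Remark 2.** For a noise law independent of $n$, Theorem 2 and Corollary 1 also hold for the steps $\eta_k=\eta\beta^{\max\{k-K,0\}}$, $0<\beta<1$. In that case $\Psi=\sum_k\eta_k\prod_{j>k}(1-\eta_jh_j)\psi_{\zeta_k}$. One sets $k_\star=K$ below. Then $\zeta_{k_\star}\asymp Q$, and beyond $k_\star$ these proofs use only $0<\eta_k\le2/3$.

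## V. Proofs

Put $\nu=\alpha+d^{-1/2}$ and $\omega=\alpha+\lambda$. For an iterate $X$, write
$$D=X-X_\star,\qquad \Delta=\mathcal P_TD,\qquad e=\|D\|_F/n,\qquad m=\|D\|_\infty .$$
A subscript $k$ refers to $X_k$, and $+$ refers to the next iterate. Let $k_\star=\sup\{k:\zeta_k\ge2Q\}$. Then $k_\star\ge K$, and $k_\star=\infty$ when $Q=0$. We work throughout on the event of Lemma 1 below.

### A. Proof of Theorem 1

**Theorem 4 (Tracking and freezing).** *There are $c_1,C_0>0$ with the following property. Suppose that $K\ge C_0\log n$, $Q\le\zeta_0/2$ and $\alpha\le c_1$. Suppose also that $X_{k_0}$ has rank $r$ and $m_{k_0}\le c_1$ for some $k_0\le K/4$. Then $X_k$ converges, and:*

- *For $K/2\le k\le k_\star$, we have $e_k\lesssim\nu\zeta_k$, $m_k\lesssim\omega\zeta_k$ and $m_k\le\zeta_{k+1}/2$.*
- *For $k\ge k_\star$, we have $e_k\lesssim\nu Q$ and $m_k\le\sqrt\omega\,Q$.*

**Theorem 5 (Guaranteed initialization).** *For every $c_1>0$, there are constants $c_0>0$ and $k_0$ such that, under (4), $X_{k_0}$ has rank $r$ and $m_{k_0}\le c_1$.*

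*Proof of Theorem 1.* Theorem 5 supplies the hypothesis of Theorem 4, whose two conclusions give the error bound. If $\mathbb P(N_0=0)\ge\theta$, then $Q=0$ and tracking never ends. The inequality $m_{k-1}\le\zeta_k/2$ then shows that no uncorrupted entry is flagged. ∎

### B. Auxiliary lemmas

Let $\chi$ be the indicator matrix of $\Omega$. Set $\bar U=\sqrt nU$, $\bar V=\sqrt nV$ and $\bar\Sigma=\Sigma/n$. The rows $u_i$ of $\bar U$ and $v_j$ of $\bar V$ are bounded. Write
$$\|M\|_\sharp=\max\{\|M\bar V\|_{2,\infty},\|M^\top\bar U\|_{2,\infty}\}.$$

**Lemma 1.** *With probability at least $1-n^{-2}$, the following hold.*

(a) *Each row and column of $\chi$ has at most $2d$ ones, and $\|\chi-p\mathbf{11}^\top\|_2\lesssim\lambda d$.*

(b) *For all $t\in[0,\infty]$ and $Z\in T$,*
$$p^{-1}\sum_{i,j}\chi_{ij}1\{|N_{ij}|\le t\}Z_{ij}^2=(h(t)+O(\lambda))\|Z\|_F^2 .$$

(c) *For all $\zeta>0$, the matrix $W_\zeta=\mathcal R\psi_\zeta(N)$ satisfies $\|W_\zeta\|_2\lesssim n\zeta/\sqrt d$ and $\|W_\zeta\|_\sharp\lesssim n\lambda\zeta$.*

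(d) *$\mathcal R\psi_{\zeta_0}(X_\star+N)$ is within $O(n\lambda)$ of its mean in $\|\cdot\|_2$ and $\|\cdot\|_\sharp$.*

*Proof.* We use two published bounds, each with failure probability at most $n^{-10}$.

- A sum of independent centered matrices of polynomial dimension, with norms at most $w$ and matrix variance $v$, has norm $O(\sqrt{v\log n}+w\log n)$ [18].
- A matrix of independent random signs on a fixed pattern, with at most $2d$ entries per row and column, has norm $O(\sqrt d+\sqrt{\log n})$ [19].

The first bound gives (a) and (d).

For (b), generate $|N_{ij}|$ from uniform variables $\xi_{ij}$, so that $|N_{ij}|\le t$ exactly when $\xi_{ij}\le h(t)$. Since $\mathcal P_T$ maps each matrix unit to a matrix of squared Frobenius norm at most $2\mu r/n$, the first bound applies with $v,w\lesssim1/d$. Use it for the events $\xi_{ij}\le l/n$, $0\le l\le n$, and interpolate by monotonicity.

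For (c), write $\psi_\zeta(x)=\int_0^\zeta\operatorname{sign}(x)1\{|x|>t\}\,dt$. Condition on $\Omega$ and $|N|$. The integrand then ranges over at most $n^2+1$ random sign matrices. Apply the second bound to each, and Hoeffding's inequality to the entries of its products with $\bar U$ and $\bar V$. A union bound finishes the proof. ∎

Define the neighbor-averaging matrix and its mean by
$$\Lambda=\frac1d\begin{pmatrix}0&\chi\\\chi^\top&0\end{pmatrix},\qquad\bar\Lambda=\mathbb E\Lambda .$$
By (a), $\Lambda$ has row sums at most 2, and $\|\Lambda-\bar\Lambda\|_2\lesssim\lambda$. Let $\ell=\lfloor1/\epsilon\rfloor+1$.

**Lemma 2.** *For all $x\in\mathbb R^{2n}$, $\|\Lambda^\ell x\|_\infty\lesssim\|x\|_2/\sqrt n$.*

*Proof.* Expand
$$\Lambda^\ell=\sum_{t<\ell}\Lambda^t\bar\Lambda(\Lambda-\bar\Lambda)^{\ell-1-t}+(\Lambda-\bar\Lambda)^\ell.$$
Now use $\|\bar\Lambda x\|_\infty\le\|x\|_2/\sqrt n$ and $(C\lambda)^\ell\le n^{-1/2}$. ∎

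Let $a_1,\dots,a_n$ be the rows of $A=D\bar V/n$, and let $a_{n+1},\dots,a_{2n}$ be the rows of $B=D^\top\bar U/n$. Put $y_i=\|a_i\|_2$. We always have $\|y\|_2\lesssim\sqrt n\,e$ and $\|y\|_\infty\lesssim m$.

**Lemma 3.** *Suppose that $\operatorname{rank}X\le r$ and $\|y\|_\infty\le c$. Then $X=\hat U\hat\Sigma\hat V^\top$ has rank $r$, with*
$$\|\hat\Sigma-\bar\Sigma\|_2\le e,\qquad\|\hat u_i-u_i\|_2\lesssim y_i+e,\qquad\|\hat v_j-v_j\|_2\lesssim y_{n+j}+e .$$
*Moreover, $m\asymp\|y\|_\infty$, $\|\Delta\|_F\asymp ne$, and*
$$D_{ij}=\langle a_i,v_j\rangle+O(y_{n+j}+e),\qquad|(D-\Delta)_{ij}|\lesssim m(y_{n+j}+e).$$

*Proof.* The matrix $\Theta=\bar U^\top A/n$ has norm at most $\min\{e,\|y\|_\infty\}$. Hence $\hat\Sigma=\bar\Sigma+\Theta=\bar U^\top X\bar V/n^2$ has a bounded inverse. It follows that $X$ has rank $r$ and equals $X\bar V(\bar U^\top X\bar V)^{-1}\bar U^\top X$.

Put $\tilde A=A-\bar U\Theta$ and $\tilde B=B-\bar V\Theta^\top$. The last identity gives the factorization with $\hat U=\bar U+\tilde A\hat\Sigma^{-1}$ and $\hat V=\bar V+\tilde B\hat\Sigma^{-\top}$. Expanding it,
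$$D=A\bar V^\top+\bar U\tilde B^\top+\tilde A\hat\Sigma^{-1}\tilde B^\top .$$
Since $U^\top\tilde A=V^\top\tilde B=0$, the last term is $D-\Delta$. The rows of $\tilde A$ and $\tilde B$ are $O(y_i+\|\Theta\|_2)$ and $O(y_{n+j}+\|\Theta\|_2)$. This gives the row and entry bounds. It also gives $\|D-\Delta\|_F\lesssim nme$, so $\|\Delta\|_F\asymp ne$. ∎

In this situation, $\hat U^\top\hat U/n$ and $\hat V^\top\hat V/n$ equal $I+O(e)$. Hence $P_L$ and $P_R$ have entries $O(1/n)$, $X^\dagger$ has entries $O(1/n^2)$, and $\|P_L-P_U\|_F+\|P_R-P_V\|_F\lesssim e$.

Next consider a layer with threshold $\zeta\le\zeta_0$, applied to any $X$. Define secant slopes $H_{ij}$ by $\psi_\zeta(N-D)=\psi_\zeta(N)-H\circ D$, taking $H_{ij}=1\{|N_{ij}|\le\zeta\}$ where $D_{ij}=0$. They satisfy
$$1\{|N_{ij}|\le\zeta-m\}\le H_{ij}\le1\{|N_{ij}|\le\zeta+m\}.$$
The outliers change $G$ by a matrix whose rows and columns have $\ell_1$-norm at most $2\alpha n\zeta$. By Lemma 1(c),
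$$G=F-\mathcal R(H\circ D),\qquad\|F\|_2\lesssim n\nu\zeta,\qquad\|F\|_\sharp\lesssim n\omega\zeta,\tag{6}$$
and $F=W_\zeta$ when $S_\star=0$.

Let $\mathcal AZ=\mathcal P_T\mathcal R(H\circ Z)$ for $Z\in T$. Let $\Gamma_i=d^{-1}\sum_j\chi_{ij}H_{ij}v_jv_j^\top$, and define $\Gamma_{n+j}$ symmetrically. The quadratic form of $\Gamma_i$ is that of $\mathcal A$ on matrices $ZP_V$ supported on row $i$. Thus Lemma 1(b) gives
$$\operatorname{spec}\mathcal A,\ \operatorname{spec}\Gamma_i\subseteq[\,h(\zeta-m)-C\lambda,\ h(\zeta+m)+C\lambda\,].\tag{7}$$

**Lemma 4.** *If $X$ has rank $r$ and $m\le c$, then*

(i) $\|X_+-X\|_\infty\lesssim\zeta$;

(ii) $a_i^+=(I-\eta\Gamma_i)a_i+O\big((\Lambda y)_i+e+\omega\zeta\big)$;

(iii) $\|\Delta_+-(\mathcal I-\eta\mathcal M\mathcal A)\Delta-\eta\mathcal MF\|_F\lesssim n(m+\nu\zeta)(e+\nu\zeta)$.

*Proof.* Rows and columns of $G$ have $\ell_1$-norm at most $2n\zeta$, so (2) gives (i).

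Suppose that $|M_{ij}|\le x_i+x_{n+j}$ with $x\ge0$, and that $V'$ has bounded rows. Row $i$ of $(\mathcal RM)V'$ is then $O(n(x_i+(\Lambda x)_i))$. Hence
$$\|(\mathcal RM)V'\|_F\lesssim n\|x\|_2,\tag{8}$$
and the same holds for $(\mathcal RM)^\top$. With (6) and Lemma 3, this yields
$$\|P_LG\|_F\lesssim n(e+\nu\zeta),\qquad\|\mathcal M\mathcal R(H\circ(D-\Delta))\|_F\lesssim nme .$$
Bounding the row and column sums of $\mathcal R(H\circ D)$ also gives $\|G\|_2\lesssim n(m+\nu\zeta)$. By (2),
$$X_+-X-\eta\mathcal MG=\eta G(P_R-P_V)+\eta(P_L-P_U)G+\eta^2GX^\dagger P_LG .$$
Its Frobenius norm is $O(\|G\|_2(e+\nu\zeta))$. Substituting (6) and projecting onto $T$ proves (iii).

For (ii), take $i\le n$ by symmetry. Then $a_i^+-a_i$ is row $i$ of
$$\frac\eta n\Big[G\bar V-G(I-P_R)(\bar V-\hat V)+(P_L+\eta GX^\dagger)P_LG\bar V\Big].$$
By (6) and Lemma 3, the first term contributes $-\eta\Gamma_ia_i+O((\Lambda y)_i+e+\omega\zeta)$. Row $j$ of $(I-P_R)(\bar V-\hat V)$ is $O(y_{n+j}+e)$, and $|G_{ij}|\le\zeta_0\chi_{ij}/p$. So the second term contributes $O((\Lambda y)_i+e)$. Rows of $P_L+\eta GX^\dagger$ have norm $O(n^{-1/2})$, so the third contributes $O(e+\nu\zeta)$. ∎

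For $b\ge1$, define
$$f=\frac1n\langle\Delta,\mathcal M^{-1}\Delta\rangle^{1/2},\qquad g=\sum_{t=0}^{\ell-1}b^t\|\Lambda^ty\|_\infty .$$
Under Lemma 3, $f\asymp e$ and $m\lesssim g\lesssim b^{\ell-1}m$.

**Lemma 5.** *In the setting of Lemma 4, let $0\le h_-\le h(\zeta-m)$. With $C$ independent of $b$,*
$$f_+\le\big(1-\eta h_-+C(\omega+m)\big)f+C\nu\zeta,$$
$$g_+\le\big(1-\eta h_-+C\lambda+C/b\big)g+Cb^{\ell-1}(e+\omega\zeta).$$

*Proof.* In the norm defining $f$, the operator $\mathcal I-\eta\mathcal M\mathcal A$ has norm $\|\mathcal I-\eta\mathcal M^{1/2}\mathcal A\mathcal M^{1/2}\|$. By (7), this is at most $\max\{1-\eta h_-,2\eta-1\}+C\lambda$. The maximum is $1-\eta h_-$ because $\eta\le2/3$. Lemma 4(iii) now gives the first inequality.

By Lemma 4(ii), entrywise,
$$y_+\le(1-\eta h_-+C\lambda)y+C\Lambda y+C(e+\omega\zeta)\mathbf 1 .$$
Apply the nonnegative matrix $b^t\Lambda^t$, take sup norms, and sum over $t<\ell$. Lemma 2 gives $\sum_{t<\ell}b^t\|\Lambda^{t+1}y\|_\infty\le g/b+Cb^{\ell-1}e$, which proves the second inequality. ∎

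Since $\|y_+\|_\infty\le g_+$, a small value of $g_+$ lets us apply Lemma 3 to $X_+$. This keeps the following inductions well defined.

### C. Proof of tracking and freezing

*Proof of Theorem 4.* **Tracking.** Fix $\rho_1,\rho_2$ with $1-\eta\theta<\rho_1<\rho_2<\phi$. Take a small constant $\delta\le\phi/2$ and a large constant $b$. Let $k\le k_\star$, and assume inductively that $m_j\le\delta\zeta_j$ for $k_0\le j<k$.

Then $h(\zeta_{j+1}-m_j)\ge h(Q)\ge\theta$, so both contraction factors in Lemma 5 are at most $\rho_1$. Unroll the first recursion and then the second, using $\zeta_j\le\phi^{j-k}\zeta_k$:
$$f_k\lesssim\rho_1^{k-k_0}c_1+\nu\zeta_k,\qquad g_k\lesssim\rho_2^{k-k_0}c_1+\omega\zeta_k .$$
Since $\rho_2^{k-k_0}\le\zeta_k/\zeta_0$, the induction closes when $c_1$ is small. For $k\ge K/2$, we have $\rho_2^{k-k_0}\le\rho_2^{K/4}\zeta_k/\zeta_0\lesssim\zeta_k/n$ when $C_0$ is large. This proves the first claim.

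**Freezing.** Let $Q>0$ and write $k=k_\star+t$, so that $\zeta_k\asymp Q\phi^t$. Set $J=\lceil C_1\log(1/\omega)\rceil$, with $C_1$ large enough that $\phi^J\le\omega^2$. Apply Lemma 5 with $b=J$ and $h_-=0$, and put $\rho=1$.

As long as $m\le\sqrt\omega\,Q$, both contraction factors are at most $\rho(1+C/J)$. Unrolling from $k_\star$ gives, for $0\le t\le J$,
$$e_k\lesssim\nu Q\rho^t,\qquad m_k\lesssim J^\ell\omega Q\rho^t.\tag{9}$$
The first bound uses $\sum_t(\phi/\rho)^t\lesssim1$. For small $\omega$, the second bound is at most $\sqrt\omega\,Q/2$, which closes the induction.

By Lemma 4(i), all later layers together move each entry by $O(Q\phi^J)=O(Q\omega^2)$. Since $\omega^2\lesssim\nu$, the second claim follows. Convergence follows from Lemma 4(i) in all cases. ∎

We record a refinement for later use. Suppose that $\alpha=0$ and that $q=h(0)>0$ is fixed, with $\rho:=1-\eta q>\phi$. Let
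$$t_1=\max\{t:J^{\ell+1}\lambda\rho^t\le\phi^t\},\tag{10}$$
and enlarge $C_1$ so that $t_1\le J$. For $t\le t_1$, the bound (9) with this $\rho$ implies $m_k\le\zeta_{k+1}$. We may therefore take $h_-=q$ at the next layer. The same induction proves (9) with $\rho=1-\eta q$ for $t\le t_1$.

### D. Proof of guaranteed initialization

*Proof of Theorem 5.* Put $\delta_0=\tau+\omega$, and note that $h_0=h(\zeta_0)\ge\theta$.

**The spectral step.** For $|x|\le\|X_\star\|_\infty$, symmetry gives
$$\mathbb E\psi_{\zeta_0}(x+N_0)=\int_0^x\mathbb P(|N_0+t|\le\zeta_0)\,dt=x(h_0+O(\tau)).$$
Let $M=\mathcal R\psi_{\zeta_0}(Y)$ and $M'=M-h_0X_\star$. Lemma 1(d) and Assumption 4 give $\|M'\|_2+\|M'\|_\sharp\lesssim n\delta_0$.

Let $X_0=U_0\Sigma_0V_0^\top$ be the compact SVD. Its singular values are of order $n$ by Weyl's inequality. For $\tilde U=(I-P_U)U_0$ and $\tilde V=(I-P_V)V_0$,
$$\tilde U\Sigma_0=(I-P_U)M'V_0=M'P_VV_0+M\tilde V-P_UM'V_0,$$
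and symmetrically for $\tilde V$. Let $z\in\mathbb R^{2n}$ list the row norms of $\sqrt n\tilde U$ and $\sqrt n\tilde V$. The first equality gives $\|z\|_2\lesssim\sqrt n\delta_0$. The second gives $z\le C(\Lambda z+\delta_0\mathbf 1)$. Iterating $\ell$ times and using Lemma 2, we get $\|z\|_\infty\lesssim\delta_0$.

Thus $\|X_0-\mathcal P_0X_0\|_\infty\lesssim\delta_0$. Also $\|X_0-h_0X_\star\|_2\le2\|M'\|_2$, so incoherence gives $\|\mathcal P_0X_0-h_0X_\star\|_\infty\lesssim\delta_0$. Hence $\|X_0-h_0X_\star\|_\infty\lesssim\delta_0$.

**Correcting the scale.** Suppose that $X$ has rank $r$ and $\|X-xX_\star\|_\infty\le\delta$, where $x\in[\theta,4]$ and $\delta$ is small. Lemma 3, applied around $xX_\star$, gives factors $L=x\bar U\bar\Sigma+O(\delta)$ and $R=\bar V+O(\delta)$. All errors in this paragraph are row-wise.

Since $m\le4\|X_\star\|_\infty$, (7) gives $\Gamma_i=h_0I+O(\delta_0)$ in a head layer. By (6),
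$$\tfrac1nG\bar V=h_0(1-x)\bar U\bar\Sigma+O(\delta+\delta_0),\qquad\tfrac1nG^\top\bar U=h_0(1-x)\bar V\bar\Sigma+O(\delta+\delta_0).$$
So (1) multiplies both factors by $1+\eta h_0(1-x)/x$, up to $O(\delta+\delta_0)$. Thus $\|X_+-x_+X_\star\|_\infty\lesssim\delta+\delta_0$, where
$$1-\sqrt{x_+}=(1-\sqrt x)\big(1-\eta h_0(1+x^{-1/2})\big).$$

For $x\ge h_0$, we have $\eta\theta\le\eta h_0(1+x^{-1/2})\le4/3$. Starting from $x=h_0$, the quantity $|1-\sqrt x|$ therefore shrinks by a factor at most $1-\eta\theta$ per layer, and $x$ stays in $[h_0,4]$. We obtain $m_k\lesssim(1-\eta\theta)^k+C^k\delta_0$ as long as $C^k\delta_0$ is small. Choose $k_0$ large and then $c_0$ small. ∎

### E. Proof of the exact risk

Assume the hypotheses of Theorem 2 or of Theorem 3(2). Put $q=h(0)$, $\rho=1-\eta q>\phi$ and $s_t=Q\rho^t/\sqrt d$. In both cases, $h$ is $O(1/Q)$-Lipschitz on $[0,\infty)$. Define a linear trajectory by
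$$\bar\Delta_0=0,\qquad\bar\Delta_k=(\mathcal I-\eta h_k\mathcal M)\bar\Delta_{k-1}+\eta\mathcal MW_{\zeta_k}.$$
Solving on the two eigenspaces of $\mathcal M$ gives
$$\bar\Delta_k=\mathcal P_T\mathcal R\Psi_k(N)+\mathcal P_0\mathcal R(\Psi_k'-\Psi_k)(N).\tag{11}$$
Here $\Psi_k=\eta\sum_{j=1}^k\prod_{j<i\le k}(1-\eta h_i)\psi_{\zeta_j}$, and $\Psi'_k$ is the same sum with $2\eta$ in place of $\eta$.

We have $|1-2\eta h_i|\le1-\eta h_i\le\rho$, and $1-\eta h_i\le1-\eta\theta$ for $i\le k_\star$. Summing geometric series and using Lemma 1(c), we get $\|\bar\Delta_k\|_F\lesssim n\zeta_k/\sqrt d$ for $k\le k_\star$. For $k=k_\star+t$, we get
$$\|\Psi_k\|_\infty+\|\Psi_k'\|_\infty\lesssim Q\rho^t,\qquad\|\bar\Delta_k\|_F\lesssim ns_t,\qquad\|\bar\Delta_k\|_\infty\lesssim\lambda Q\rho^t.\tag{12}$$

All terms of $\Psi_k(x)$ have the sign of $x$. Keep only the term $j=k_\star$. Since $\sum_{i>k_\star}(h_i-q)\lesssim1$ and $\mathbb P(|N_0|\ge Q)\ge1-\theta$, we obtain
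$$\mathbb E\Psi_k(N_0)^2\asymp Q^2\rho^{2t}.\tag{13}$$

**Lemma 6.** *Let $E_k=\Delta_k-\bar\Delta_k$. Then $\|E_{k_\star+t}\|_F\lesssim n^{1-c}s_t$. This holds for $0\le t\le J$ if $q=0$, and for $0\le t\le t_1$ if $q>0$.*

*Proof.* Let $J'$ be the largest integer with $\phi^{-J'}\le\lambda^{-1/4}$. For large $C_0$, we have $k_\star-J'\ge K/2$.

At each layer $k>k_\star-J'$ in the stated range, $m_{k-1}\lesssim\sqrt\lambda\,Q$. Moreover, either $q=0$ or $m_{k-1}\le\zeta_k$. So (7) gives $\|\mathcal A-h_k\mathcal I\|\lesssim\sqrt\lambda$, and Lemma 4(iii) yields
$$\|E_k\|_F\le(1-\eta h_k)\|E_{k-1}\|_F+Cn\sqrt\lambda\,(e_{k-1}+\nu\zeta_k).$$

The error at layer $k_\star-J'$ is $O(n\phi^{-J'}s_0)$. By layer $k_\star$ it is damped by $(1-\eta\theta)^{J'}$, which leaves $O(n^{1-c}s_0)$. Each layer up to $k_\star$ adds $O(n\lambda^{1/4}s_0)$. By (9), layer $k_\star+t$ multiplies the accumulated error by at most $\rho$ and adds $O(n\sqrt\lambda\,s_t)$. There are $O(\log n)$ layers in all, which proves the claim. ∎

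*Proof of Theorem 2.* Here $\rho=1$. Take $k=k_\star+J$. We have $\|D_k-\Delta_k\|_F\lesssim n\sqrt\lambda\,s_0$ and $\|X_\infty-X_k\|_F\lesssim nQ\lambda^2$.

For $j>k$, the increment $\Psi_j-\Psi_{j-1}=\eta\psi_{\zeta_j}-\eta h_j\Psi_{j-1}$ is uniformly $O(\zeta_j)$. Hence $\|\Psi-\Psi_k\|_\infty\lesssim Q\lambda^2$, and by Lemma 1(a), $\|\mathcal P_T\mathcal R(\Psi-\Psi_k)(N)\|_F\lesssim nQ\lambda^2$.

For any bounded odd $\varphi$, we have $\mathbb E\|\mathcal P_0\mathcal R\varphi(N)\|_F^2=r^2\mathbb E\varphi(N_0)^2/p$. So the last term of (11) is $O_P(\sqrt n\,s_0)$. All these errors are $o_P(ns_0)$, and Lemma 6 gives the expansion.

Let $M=\mathcal R\Psi(N)$ and $v=\mathbb E\Psi(N_0)^2$. By (13), $v\asymp Q^2$. We have
$$\|\mathcal P_TM\|_F^2=\|MV\|_F^2+\|M^\top U\|_F^2-\|\mathcal P_0M\|_F^2 .$$
Each of the first two terms is a sum of $n$ independent squared row norms. These have mean $rv/p$ and second moment $O(Q^4/p^2+Q^4/(np^3))=O(Q^4/p^2)$. Chebyshev's inequality gives $\|\mathcal P_TM\|_F^2=(1+o_P(1))\,2nrv/p$. ∎

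*Proof of Corollary 1.* For small $\sigma_0$, condition (4) holds. Write $\Psi=\sum_kw_k\psi_{\zeta_k}/h_k$, where $w_k=\eta h_k\prod_{j>k}(1-\eta h_j)$. The sum of the weights telescopes to $1-\prod_{j\ge1}(1-\eta h_j)=1-o(1)$.

Gaussian integration by parts gives $\mathbb E[N_0\Psi(N_0)]=\sigma^2\sum_kw_k$. The lower bound follows by Cauchy–Schwarz.

For the upper bound, Minkowski's inequality reduces the claim to the classical fact that Huber's estimator is at least as efficient as the median at the normal law. We include a proof. For standard normal $Z$, let $\varphi_1(t)=\mathbb E\psi_t(Z)^2$ and $\varphi_2(t)=\frac\pi2\mathbb P(|Z|\le t)^2$. With $\xi$ uniform on $[0,1]$,
$$\varphi_1'(t)=2te^{-t^2/2}\,\mathbb Ee^{-t|Z|},\qquad\varphi_2'(t)=2te^{-t^2/2}\,\mathbb Ee^{-t^2\xi^2/2}.$$
Since $|Z|$ stochastically dominates $\sqrt{\pi/2}\,\xi$, we have $\varphi_1'\le\varphi_2'$ on $[0,\sqrt{2\pi}]$. For larger $t$, we have $\varphi_1\le1<\frac\pi2(1-\frac1{2\pi})^2\le\varphi_2$. Thus $\varphi_1\le\varphi_2$ everywhere. ∎

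### F. Proof of the sharp threshold

*Proof of Theorem 3.* Part 1 is contained in Theorem 1. For part 2, $Q\asymp1$ and $\rho=\phi^\gamma$. We index layers by $t=k-k_\star$.

**Upper bound.** By (9), (10) and Lemma 4(i), for all $t\ge t_1$,
$$m\lesssim\phi^{t_1}\asymp(J^{\ell+1}\lambda)^{1/(1-\gamma)}.\tag{14}$$

For the lower bound, we find a row whose error exceeds the distance that the network can still travel.

**Extending the linearization.** Let $t_2=\max\{t:\lambda\rho^t\le c_2\phi^t\}$. By (12), we can choose $c_2$ so that $\|\bar\Delta_k\|_\infty\le\zeta_{k+1}/2$ for $0\le t\le t_2$. Note that $t_2-t_1=O(\log\log n)$.

Consider a layer between $t_1$ and $t_2$. By (14), $m+\zeta\le n^{-c}$ and $\|D-\Delta\|_\infty\lesssim m^2=o(\zeta)$. Hence $(|D_{ij}|-\zeta)_+\le|E_{ij}|$.

Let $H'$ equal 1 where $N_{ij}=0$, and equal $H$ elsewhere. Let $\mathcal A'$ be the corresponding operator. Lemma 1(b) gives $\|\mathcal A'-h(\zeta)\mathcal I\|\lesssim n^{-c}$. The entries of $(H'-H)\circ D$ are bounded in absolute value by $(|D_{ij}|-\zeta)_+$, and so by $|E_{ij}|$. Cauchy–Schwarz and Lemma 1(b) with $t=\infty$ then give
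$$\|\mathcal P_T\mathcal R((H'-H)\circ D)\|_F\lesssim\|E\|_F .$$
By (8), replacing $D$ with $\Delta$ here costs $O(nme)$. Since $e\lesssim s_t+\|E\|_F/n$, Lemma 4(iii) gives
$$\|E_+\|_F\le C\|E\|_F+Cn^{1-c}s_t .$$
Iterating $O(\log\log n)$ times loses only a power of $\log n$. So at time $t_2$, with a smaller $c$,
$$\|E\|_F\le n^{1-c}s,\qquad e\lesssim s,\qquad\text{where } s:=s_{t_2}\asymp\phi^{t_2}/\sqrt{\log n}.$$

**Many rows have a large error.** By (11) and Lemma 1(c), all but $n^{1-2c}$ indices $i\le n$ satisfy
$$a_i=z_i+O(s),\qquad z_i=\frac1d\sum_j\chi_{ij}\Psi_{k_\star+t_2}(N_{ij})v_j .$$
The vectors $z_i$ are independent. By (12) and (13), the first coordinate of $z_i$ is a sum of independent centered terms of size $O(s/\sqrt d)$, with total variance of order $s^2$. By the Berry–Esseen theorem, its distribution function is within $O(d^{-1/2})$ of a Gaussian one.

Fix $0<c'<\min\{c,\epsilon/2\}$. This coordinate exceeds $\sqrt{c'\log n}$ standard deviations with probability at least $3n^{-c'}$. Thus, with probability tending to one, at least $n^{1-c'}$ rows satisfy $\|a_i\|_2\ge c_3\phi^{t_2}$ for a constant $c_3>0$.

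**One of these rows escapes.** Fix an integer $t_3$. During the next $t_3$ layers, Lemma 5 gives $e\lesssim s$. At each of them,
$$\|\bar\Lambda y\|_\infty\lesssim s,\qquad\|(\Lambda-\bar\Lambda)y\|_2^2\lesssim n\lambda^2s^2 .$$
So $(\Lambda y)_i\lesssim s$ for all but $O(n\lambda^2)=o(n^{1-c'})$ rows. Some row with a large error is therefore exceptional at none of these layers.

By (7) and (14), $\|\Gamma_i\|_2\le q+o(1)$. For this row, Lemma 4(ii) gives
$$\|a_i^+\|_2\ge(\rho-o(1))\|a_i\|_2-o(\phi^{t_2}).$$
At time $t_2+t_3$, we conclude that $m\ge c_4\rho^{t_3}\phi^{t_2}$. By Lemma 4(i), all remaining layers move each entry by at most $C_4\phi^{t_2+t_3}$. Neither $c_4$ nor $C_4$ depends on $t_3$.

Since $\rho>\phi$, we can choose $t_3$ with $c_4\rho^{t_3}\ge2C_4\phi^{t_3}$. Then $\|X_\infty-X_\star\|_\infty\gtrsim\phi^{t_2}\asymp\lambda^{1/(1-\gamma)}$. ∎

## VI. Conclusion

The recurrent tail of LRMC defines a statistical estimator. It tracks Huber estimates down to a quantile of the noise and then freezes, with influence function (5). The ratio $(1-\phi)/\eta$ determines both that quantile and the sharp limit of exact recovery. The critical case $\eta q=1-\phi$, growing rank, and polylogarithmic $np$ remain open.
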